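# Impossibility of Partial Recovery in Graph Alignment: A Short Proof by Counting Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random graph alignment, one observes two graphs with correlated edges and looks for the hidden matching of their vertices. For the correlated Erdős–Rényi model with constant mean degree and correlation, Ganassali, Lelarge and Massoulié showed that the overlap of any estimator is asymptotically at most the size of the giant component of the intersection graph. We give a short elementary proof of this theorem, for all values of the parameters and with failure probability $O(1/n)$. Up to conditioning on an event of probability bounded away from zero, the two graphs arise by adding independent edges to a common graph. Without the conditioning, an estimator correctly matches on average at most one vertex in each orbit of the common graph, and small components carry a bounded number of orbits.

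## 1. Introduction

Graph alignment is the task of pairing the vertices of two similar graphs so that their edges agree as far as possible. In its statistical version, the graphs are random and a true pairing is planted. The question is then how much of this pairing can be recovered, with no limit on computation.

**Correlated Erdős–Rényi model.** Fix $\lambda>0$ and $s\in[0,1]$. A blue graph $\mathcal G$ and a red graph $\mathcal G'$ are drawn on $[n]=\{1,\dots,n\}$. Independently of the others, each pair of vertices is

- an edge of both graphs with probability $\lambda s/n$;
- an edge of $\mathcal G$ only with probability $\lambda(1-s)/n$;
- an edge of $\mathcal G'$ only with probability $\lambda(1-s)/n$;
- an edge of neither graph otherwise.

For a graph $F$ on $[n]$ and a permutation $\sigma\in\mathcal S_n$, let $F^\sigma$ be the graph whose edges are the pairs $\{\sigma(u),\sigma(v)\}$ with $\{u,v\}$ an edge of $F$. The data are $\mathcal G$ and $\mathcal H:=\mathcal G'^{\pi^*}$, where $\pi^*$ is uniform in $\mathcal S_n$ and independent of $(\mathcal G,\mathcal G')$.

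**Partial alignment in the sparse regime.** An *estimator* is a function $\hat\pi=\hat\pi(\mathcal G,\mathcal H)$ with values in $\mathcal S_n$. Following Ganassali, Lelarge and Massoulié (2021), we measure its success by the *overlap*

$$
\operatorname{ov}(\hat\pi,\pi^*):=\frac1{n!}\sum_{\sigma\in\mathcal S_n}\sum_{i=1}^n \mathbf 1_{\hat\pi(\mathcal G^\sigma,\mathcal H)(i)=\pi^*\circ\sigma^{-1}(i)}. \tag{1}
$$

This is the number of correctly matched vertices, averaged over the relabelings of $\mathcal G$. Partial recovery means reaching an overlap of order $n$ with probability tending to $1$.

**Results for constant mean degree and correlation.** Partial recovery was shown to be feasible for large $\lambda s$ by Hall and Massoulié (2023), for $\lambda s>4$ by Wu, Xu and Yu (2022), and for $\lambda s>1$ by Ding and Du (2023). The converse is the main theorem of Ganassali, Lelarge and Massoulié (2021), and it is the subject of this paper.

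**Main result.** For $\mu\ge0$, let $c(\mu)$ be the largest non-negative root of $e^{-\mu x}=1-x$. We give a new proof of the following statement.

**Theorem 1** (Ganassali, Lelarge and Massoulié, 2021). *Let $\lambda>0$, $s\in[0,1]$ and $\alpha>0$. Every estimator $\hat\pi$ satisfies*

$$
\mathbb P\big(\operatorname{ov}(\hat\pi,\pi^*)>(c(\lambda s)+\alpha)n\big)\xrightarrow[n\to\infty]{}0 .
$$

Since $c$ vanishes on $[0,1]$, partial recovery is impossible when $\lambda s\le1$. Our proof shows that the probability above is $O(1/n)$, uniformly over estimators. Its only outside ingredients are two textbook facts on branching processes and the Efron–Stein inequality. All three serve to check a classical property of a single Erdős–Rényi graph.

**Further related work.** The original proof builds many far-apart permutations that have exactly the same posterior weight. It needs concentration of the counts of tree components up to size $\sqrt{\log n}$, estimates on the edges that several random permutations map to the same place, and a multivariate Poisson limit for the "extra double edges" that a relabeling creates. Three later papers contain the theorem or a part of it.

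- Vassaux and Massoulié (2025) treat any fixed number of graphs. For two graphs, their Theorem 2 is the case $\lambda s<1$. They avoid preserving the posterior exactly. Instead they send each typical alignment to a set of much larger posterior mass, by a map that must be shown to be nearly injective.
- Du (2025, Theorem 1.1(ii)) extends the bound for $\lambda s>1$ to growing degrees. His proof uses balanced loads and a comparison with an uncorrelated model, at a cost of $e^{O(n)}$.
- Vassaux (2026, Theorem 3) extends the bound to a class of sparse inhomogeneous graphs, in terms of the number of vertices on small tree components of the intersection graph.

This account rests on the statements of the three papers and on the outlines of method in the first two, not on their detailed proofs. The argument below involves no posterior distribution, no counts of tree components and no estimate on extra double edges.

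Several of its ideas have earlier sources. Cullina and Kiyavash (2016) used automorphisms of the intersection graph to rule out exact recovery. Exchanging its small components to rule out partial recovery is the idea of Ganassali, Lelarge and Massoulié. Without noise, it is familiar from work on network privacy that vertices in one orbit cannot be told apart (Hay et al., 2008; see also Miao et al., 2020). Building correlated variables from a shared part and independent private parts is the classical common-shock construction (Marshall and Olkin, 1967). Our contribution is to observe that this construction makes the noiseless orbit bound apply to the noisy problem.

## 2. Main results and global intuition

### 2.1 Some definitions

**Graphs.** We write $F\vee F'$ and $F\wedge F'$ for the union and the intersection of two graphs on $[n]$, and $G(n,a)$ for the Erdős–Rényi law with edge probability $a$. Relabelings compose by the rule $(F^\sigma)^\pi=F^{\pi\circ\sigma}$. An *automorphism* of $F$ is a permutation $\tau$ with $F^\tau=F$. Two vertices are in the same *orbit* of $F$ if an automorphism sends one to the other.

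For an integer $K\ge1$, let $V_K(F)$ be the set of vertices whose component in $F$ has at most $K$ vertices. Let $L_K(F):=n-|V_K(F)|$ count the remaining vertices.

**Scores.** For each fixed $\sigma\in\mathcal S_n$, the function $\hat\pi_\sigma(\mathcal G,\mathcal H):=\hat\pi(\mathcal G^\sigma,\mathcal H)\circ\sigma$ is itself an estimator. Substituting $i=\sigma(u)$ in (1) gives

$$
\operatorname{ov}(\hat\pi,\pi^*)=\sum_{u=1}^n m(u),\qquad\text{where}\quad m(u):=\frac1{n!}\sum_{\sigma\in\mathcal S_n}\mathbf 1_{\hat\pi_\sigma(u)=\pi^*(u)}\in[0,1]. \tag{2}
$$

We call $m(u)$ the *score* of $u$.

### 2.2 General intuition

Suppose first that there is no noise, so that $\mathcal G=\mathcal G'$. A vertex in an orbit $O$ can then be matched with probability at most $1/|O|$. The whole orbit therefore contributes at most one correct match on average, whatever its size. Moreover, the vertices on components of size at most $K$ fall into a number of orbits that is bounded in terms of $K$ alone. The next theorem says that noise changes this bound only by a constant factor.

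**Theorem 2.** *For all $n\ge3\lambda$, all $K\ge1$ and every estimator,*

$$
\mathbb E\Big[\sum_{u\in V_K(\mathcal G\wedge\mathcal G')}m(u)\Big]\le e^{3\lambda^2}\,2^{\binom K2}.
$$

The right-hand side does not depend on $n$. Theorem 1 follows by Markov's inequality and the classical Lemma 1 below.

*Proof of Theorem 1.* The graph $\mathcal G\wedge\mathcal G'$ has law $G(n,\lambda s/n)$. By Lemma 1, we can fix $K$ so that $L_K(\mathcal G\wedge\mathcal G')\le(c(\lambda s)+\alpha/2)n$ with probability $1-O(1/n)$. By (2),

$$
\operatorname{ov}(\hat\pi,\pi^*)\le L_K(\mathcal G\wedge\mathcal G')+\sum_{u\in V_K(\mathcal G\wedge\mathcal G')}m(u).
$$

By Theorem 2 and Markov's inequality, the last sum exceeds $\alpha n/2$ with probability $O(1/n)$. ∎

### 2.3 Vertices on small components

The following fact is well known. We include its proof for completeness.

**Lemma 1.** *Let $F\sim G(n,a)$ with $na\to\mu\in[0,\infty)$, and let $\varepsilon>0$. There is a constant $K$ such that $\mathbb P\big(L_K(F)>(c(\mu)+\varepsilon)n\big)=O(1/n)$.*

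*Proof.* We use two standard facts (van der Hofstad, 2017, Chapters 3 and 4). First, the size of the component of a given vertex is stochastically dominated by the total size $Z_n$ of a Galton–Watson tree with offspring law $\mathrm{Bin}(n,a)$. Second, the total size $Z$ of a Galton–Watson tree with offspring law $\mathrm{Poi}(\mu)$ is infinite with probability $c(\mu)$.

Choose $K$ with $\mathbb P(Z>K)<c(\mu)+\varepsilon/2$. The offspring laws converge and there are finitely many plane trees with at most $K$ vertices, so $\mathbb P(Z_n\le K)\to\mathbb P(Z\le K)$. Hence $\mathbb E[L_K(F)]\le(c(\mu)+\varepsilon/2)n$ for large $n$.

The Efron–Stein inequality states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_e\mathbb E[(f-f^{(e)})^2]$, where $f^{(e)}$ is its value after resampling the variable $e$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Resampling one pair of vertices changes $F$ with probability at most $2a$. Adding one edge merges at most two components, so it changes $L_K$ by at most $2K$. Thus

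$$
\operatorname{Var}L_K(F)\le\tfrac12\tbinom n2\cdot2a\cdot(2K)^2=O(n),
$$

and Chebyshev's inequality gives the result. ∎

## 3. Making the noise independent

Let $n\ge3\lambda$, and put

$$
a:=\frac{\lambda s}{n},\qquad b:=\frac{\lambda(1-s)}{n-\lambda}.
$$

Under a new probability measure $\mathbb Q$, draw four *independent* objects: a graph $\mathcal I\sim G(n,a)$, two graphs $\mathcal B,\mathcal R\sim G(n,b)$, and a uniform permutation $\pi^*$. Set

$$
\mathcal G:=\mathcal I\vee\mathcal B,\qquad \mathcal G':=\mathcal I\vee\mathcal R,\qquad \mathcal H:=\mathcal G'^{\pi^*}. \tag{3}
$$

Let $D$ be the event that $\mathcal B$ and $\mathcal R$ share no edge. On $D$ we have $\mathcal G\wedge\mathcal G'=\mathcal I$.

**Lemma 2.** *Under $\mathbb Q(\,\cdot\mid D)$, the triple $(\mathcal G,\mathcal G',\pi^*)$ follows the correlated Erdős–Rényi model. Moreover, $\mathbb Q(D)\ge e^{-3\lambda^2}$.*

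*Proof.* The event $D$ imposes a separate constraint on each pair of vertices, and it involves neither $\mathcal I$ nor $\pi^*$. Given $D$, distinct pairs thus remain independent, and $(\mathcal I,\pi^*)$ keeps its law and remains independent of $(\mathcal B,\mathcal R)$.

Given $D$, a pair is an edge of both $\mathcal G$ and $\mathcal G'$ with probability $a=\lambda s/n$. It is an edge of $\mathcal G$ only with probability

$$
(1-a)\,\frac{b(1-b)}{1-b^2}=(1-a)\,\frac b{1+b}=\frac{n-\lambda s}{n}\cdot\frac{\lambda(1-s)}{n-\lambda s}=\frac{\lambda(1-s)}n,
$$

and likewise for $\mathcal G'$. This proves the first claim.

Since $n\ge3\lambda$, we have $b\le 3\lambda/(2n)\le1/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get

$$
\mathbb Q(D)=(1-b^2)^{\binom n2}\ge e^{-n^2b^2}\ge e^{-3\lambda^2}. \qquad ∎
$$

## 4. One correct match per orbit, proof of Theorem 2

**Lemma 3.** *For every estimator and every orbit $O$ of $\mathcal I$, we have $\ \mathbb E_{\mathbb Q}\big[\sum_{u\in O}m(u)\,\big|\,\mathcal I\big]\le1$.*

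*Proof.* Condition on $\mathcal I$. Let $u,v\in O$, and let $\tau$ be an automorphism of $\mathcal I$ with $\tau(u)=v$. The map

$$
(\mathcal B,\mathcal R,\pi^*)\longmapsto(\mathcal B,\mathcal R^{\tau^{-1}},\pi^*\circ\tau) \tag{4}
$$

preserves the law of each of the three independent coordinates, and hence their joint law. It leaves $\mathcal G$ unchanged. It also leaves $\mathcal H$ unchanged, because

$$
(\mathcal I\vee\mathcal R^{\tau^{-1}})^{\pi^*\circ\tau}=(\mathcal I^\tau\vee\mathcal R)^{\pi^*}=\mathcal H .
$$

So the map (4) changes no estimator, while it turns $\pi^*(u)$ into $\pi^*(v)$. For each $\sigma\in\mathcal S_n$, it follows that

$$
\mathbb Q\big(\hat\pi_\sigma(u)=\pi^*(u)\,\big|\,\mathcal I\big)=\mathbb Q\big(\hat\pi_\sigma(u)=\pi^*(v)\,\big|\,\mathcal I\big).
$$

As $v$ ranges over $O$, the events on the right are disjoint, so the left side is at most $1/|O|$. It remains to average over $\sigma$ and sum over $u\in O$. ∎

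**Lemma 4.** *For every graph $F$, the set $V_K(F)$ is a union of at most $2^{\binom K2}$ orbits of $F$.*

*Proof.* Automorphisms preserve component sizes, so $V_K(F)$ is a union of orbits. For $u\in V_K(F)$, number the vertices of its component $C_u$ by $1,\dots,|C_u|$, giving $u$ the number $1$. Add isolated vertices to obtain one of the $2^{\binom K2}$ graphs on $[K]$.

If $u$ and $v$ yield the same graph, there is an isomorphism $\varphi:C_u\to C_v$ with $\varphi(u)=v$. Extend it by $\varphi^{-1}$ on $C_v$ if $C_v\ne C_u$, and by the identity on all other components. This gives an automorphism of $F$, so $u$ and $v$ are in the same orbit. ∎

### 4.1 Proof of Theorem 2

Let $Y:=\sum_{u\in V_K(\mathcal I)}m(u)$. Lemmas 3 and 4 give $\mathbb E_{\mathbb Q}[Y]\le2^{\binom K2}$. Since $Y\ge0$, and $\mathcal G\wedge\mathcal G'=\mathcal I$ on $D$, Lemma 2 yields

$$
\mathbb E\Big[\sum_{u\in V_K(\mathcal G\wedge\mathcal G')}m(u)\Big]=\mathbb E_{\mathbb Q}[Y\mid D]\le\frac{\mathbb E_{\mathbb Q}[Y]}{\mathbb Q(D)}\le e^{3\lambda^2}\,2^{\binom K2}. \qquad ∎
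$$

This completes the proof of Theorem 1.

**Remark.** The map (4) need not preserve $D$, since it can move a red edge onto a blue one. Such collisions are the extra double edges of the original proof. They need no analysis here, because the conditioning on $D$ is removed before any vertex is moved.

## References

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

D. Cullina and N. Kiyavash. Improved achievability and converse bounds for Erdős–Rényi graph matching. arXiv:1602.01042, 2016.

J. Ding and H. Du. Matching recovery threshold for correlated random graphs. *Annals of Statistics*, 2023. arXiv:2205.14650.

H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077, 2025.

L. Ganassali, M. Lelarge and L. Massoulié. Impossibility of partial recovery in the graph alignment problem. *COLT*, PMLR 134:2080–2102, 2021. arXiv:2102.02685.

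G. Hall and L. Massoulié. Partial recovery in the graph alignment problem. *Operations Research*, 2023. arXiv:2007.00533.

M. Hay, G. Miklau, D. Jensen, D. Towsley and P. Weis. Resisting structural re-identification in anonymized social networks. *Proceedings of the VLDB Endowment*, 2008.

R. van der Hofstad. *Random Graphs and Complex Networks, Volume 1.* Cambridge University Press, 2017.

A. W. Marshall and I. Olkin. A multivariate exponential distribution. *Journal of the American Statistical Association*, 1967.

B. Miao, S. Wang, L. Fu and X. Lin. De-anonymizability of social network: through the lens of symmetry. *MobiHoc*, 2020.

L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.

L. Vassaux and L. Massoulié. The feasibility of multi-graph alignment: a Bayesian approach. arXiv:2502.17142, 2025.

Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 2022.

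## Appendix A. Parameters that depend on $n$

This appendix is not needed for Theorem 1. It shows that when the edges are non-negatively correlated, a different choice of $a$ and $b$ removes the conditioning altogether, so the mean degree may be unbounded.

**Proposition 1.** *In the model, replace $\lambda/n$ by $q=q_n\in(0,1)$, and let $s=s_n\in[q,1]$. If $\limsup nqs\le\mu<\infty$, then for every $\alpha>0$ and every estimator,*

$$
\mathbb P\big(\operatorname{ov}(\hat\pi,\pi^*)>(c(\mu)+\alpha)n\big)=O(1/n).
$$

*Proof.* Let $r:=1-q(2-s)$ be the probability that a pair is an edge of neither graph. Since $q\le s\le1$, we have $(1-q)^2\le r\le1-q$. We may therefore define $a,b\in[0,1)$ by

$$
1-a=\frac{(1-q)^2}{r},\qquad 1-b=\frac r{1-q}.
$$

Use these values in (3). A pair is then absent from $\mathcal G$ with probability $(1-a)(1-b)=1-q$, and likewise for $\mathcal G'$. It is absent from both with probability $(1-a)(1-b)^2=r$. These three probabilities determine the joint law of the two edge indicators, so $\mathbb Q$ is exactly the correlated model.

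The proof of Lemma 3 does not use the values of $a$ and $b$. Hence $\operatorname{ov}(\hat\pi,\pi^*)\le L_K(\mathcal I)+Y$ with $\mathbb E[Y]\le2^{\binom K2}$, as in Section 4.1.

Since $\mathcal I$ is a subgraph of $\mathcal G\wedge\mathcal G'$, we have $a\le qs$. Thus $a':=\max(a,\mu/n)$ satisfies $na'\to\mu$. Adding edges cannot decrease $L_K$, so Lemma 1 applied to $G(n,a')$ gives a $K$ with $\mathbb P\big(L_K(\mathcal I)>(c(\mu)+\alpha/2)n\big)=O(1/n)$. Finally, Markov's inequality gives $\mathbb P(Y>\alpha n/2)=O(1/n)$. ∎

With $\mu=1$, this contains the impossibility condition $nqs\le1-\varepsilon$ of Wu, Xu and Yu (2022), without their assumption $nq/s=\omega(\log^2n)$. When $q/s=n^{-\gamma+o(1)}$ with $0<\gamma<1$, sharper bounds are given by Ding and Du (2023) and Du (2025).
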